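# Convex Merit Functions and Fully Copositive Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo and Tseng constructed merit functions for the nonlinear complementarity problem (NCP) that are convex for all monotone affine problems. Kanzow, Yamashita and Fukushima gave up this convexity for a decomposable variant, whose stationary points solve the NCP for all differentiable $P_0$-functions. We ask how far beyond monotonicity such a guarantee can extend if convexity is kept. We consider unconstrained merit functions $\Theta(x,F(x))$ with a fixed, continuously differentiable $\Theta$. For a $P$-matrix $M$, we prove that convexity for all monotone affine problems is compatible with the guarantee for all $F(x)=DMDx+q$, with $D$ positive diagonal, if and only if $M$ is fully copositive. The same condition governs connectedness of the level sets, even if only quasiconvexity is required. One explicit merit function serves all these matrices. We also prove that every fully copositive $Q_0$-matrix is a $P_*(1/4)$-matrix, and that the constant is sharp. The corresponding linear complementarity problems are therefore solvable in polynomial time.

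**Key words:** Nonlinear complementarity problem, merit function, convexity, stationary point, fully copositive matrix, handicap.

# 1. Introduction

Given a mapping $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ satisfying

$$x\ge0,\qquad F(x)\ge0,\qquad \langle x,F(x)\rangle=0.$$

When $F(x)=Mx+q$, it is called a linear complementarity problem [1]. A common approach is to minimize a merit function, that is, a nonnegative function whose zeros are the solutions. Most merit functions in use are obtained by inserting the pair $(x,F(x))$ into a fixed formula.

**Definition 1.1** *A continuous function $\Theta:\mathbb R^n\times\mathbb R^n\to[0,\infty)$ is called a complementarity measure if*

$$\Theta(a,b)=0\iff a\ge0,\ b\ge0,\ \langle a,b\rangle=0.$$

*Its merit function for $F$ is $\theta(x)=\Theta(x,F(x))$. We say that $\Theta$ has property* (C) *(respectively,* (QC)*) if $\theta$ is convex (respectively, quasiconvex) on $\mathbb R^n$ for every monotone affine $F$.*

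Two measures motivate this paper. Both involve the function

$$\psi(t)=\max\Big\{0,\sqrt{t_1^2+t_2^2}+t_1+t_2\Big\}^2,\qquad t\in\mathbb R^2. \tag{1}$$

**Example 1.1**

**(i)** $\displaystyle\Theta_{LT}(a,b)=[\langle a,b\rangle]_+^2+\sum_{i=1}^n\psi(-a_i,-b_i)$.

**(ii)** $\displaystyle\Theta_{KYF}(a,b)=\sum_{i=1}^n\big([a_ib_i]_+^2+\psi(-a_i,-b_i)\big)$.

The first belongs to the class of Luo and Tseng [2] and has property (C). Kanzow, Yamashita and Fukushima [3] obtained the second by splitting the inner product into its terms. They showed that its stationary points solve the NCP whenever $F$ is a continuously differentiable $P_0$-function. The squared Fischer–Burmeister function [4] and its penalized version [5] have the same property. In [3], the loss of convexity is named as a possible cost of the splitting.

This suggests the following question. *Can one measure have both advantages? If not, how far beyond monotone problems can a measure with property* (C) *exclude stationary points that are not solutions?*

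The answer should not depend on the units of the variables. Replacing $F(x)$ by $DF(Dx)$, where $D$ is a positive diagonal matrix, preserves complementarity, monotonicity and the $P$-property. We therefore consider a matrix $M$ together with all its scalings $DMD$. Our main result, Theorem 6.3, states that the following are equivalent for a $P$-matrix $M$:

- Some continuously differentiable measure with property (C) has only solutions as stationary points for all $F(x)=DMDx+q$.
- Some measure with property (QC) has connected level sets for all these $F$.
- $M$ is fully copositive.

Thus no measure has both advantages, and failure occurs arbitrarily close to monotone problems. Yet the limit is not monotonicity. The measure $\Theta_{LT}$ fails for every matrix that is not positive semidefinite, but a simple modification of it covers all fully copositive $Q_0$-matrices. It also covers nonlinear mappings with such Jacobians.

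Earlier work on convexity has mainly concerned other questions. It is known that an NCP-function cannot itself be both convex and differentiable [6, 7]. Property (C) asks for much less than convexity of $\Theta$, as $\Theta_{LT}$ shows. Peng [8] obtained convexity of the implicit Lagrangian for strongly monotone affine problems, with a parameter that depends on the matrix. A decomposable merit function that is convex for every positive semidefinite matrix is asserted in [9, Lemma 3.1]. Corollary 2.1 below shows that this is impossible for $n\ge2$.

Fully copositive matrices were studied by Murthy and Parthasarathy [10] in connection with pivoting methods. Those in the class $Q_0$ are known to be sufficient [11], and they need not be positive semidefinite [12]. Every sufficient matrix is a $P_*(\kappa)$-matrix for some $\kappa$ [13], but this alone gives no polynomial algorithm, because the running times of interior-point methods depend on $\kappa$ [14, 15, 16]. We show that $\kappa=1/4$ suffices for all fully copositive $Q_0$-matrices. To our knowledge, neither this bound nor a connection between these matrices and merit functions has been noted before.

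We use the following concepts for an $n\times n$ matrix $M$, which need not be symmetric.

**(a)** $M$ is a $P$-matrix ($P_0$-matrix) if all its principal minors are positive (nonnegative). Equivalently, each $u\ne0$ has an index $i$ with $u_i\ne0$ and $u_i(Mu)_i>0$ ($\ge0$).

**(b)** $M$ is a $Q_0$-matrix if the problem with $F(x)=Mx+q$ has a solution whenever some $x\ge0$ satisfies $Mx+q\ge0$.

**(c)** $M$ is a $P_*(\kappa)$-matrix if $\langle u,Mu\rangle+4\kappa\sum_i[u_i(Mu)_i]_+\ge0$ for all $u$. The least such $\kappa\ge0$ is its handicap.

**(d)** For $\alpha\subseteq\{1,\dots,n\}$, let $E_\alpha$ be the linear map on pairs $(a,b)$ that exchanges $a_i$ and $b_i$ for $i\in\alpha$. A matrix $A$ is a principal pivot transform of $M$ if some $E_\alpha$ maps the graph of $M$ onto the graph of $A$. Such an $A$ exists exactly when $\alpha$ is empty or $M_{\alpha\alpha}$ is nonsingular.

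**(e)** $M$ is copositive if $\langle u,Mu\rangle\ge0$ for all $u\ge0$. It is fully copositive if all its principal pivot transforms are copositive.

Principal pivot transforms of a $P$-matrix are $P$-matrices, and a linear complementarity problem with a $P$-matrix has exactly one solution [1]. All $P_*(\kappa)$-matrices are sufficient [13] and hence are $Q_0$-matrices [1].

Section 2 derives the basic consequences of (C) and (QC). Sections 3 and 4 use them to produce disconnected level sets and unwanted stationary points. Section 5 establishes two inequalities for fully copositive matrices. Section 6 presents the new merit function and the main theorem, and Section 7 contains some remarks.

Throughout, $\|\cdot\|$ is the Euclidean norm and $e$ is the vector of ones. We write $[u]_+$ for the componentwise positive part, and abbreviate $u^+=[u]_+$ and $u^-=[-u]_+$. The Jacobian $F'(x)$ is not transposed, so $F'(x)=M$ for $F(x)=Mx+q$. A level set of $\theta$ is a set of the form $\{x\mid\theta(x)\le c\}$.

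# 2. Convexity along monotone directions

In this section, we show that properties (C) and (QC) force a measure to respond to the sign of the whole inner product $\langle a,b\rangle$. We first remove the matrices from their definition.

**Lemma 2.1** *A complementarity measure has property* (C) *(respectively,* (QC)*) if and only if it is convex (respectively, quasiconvex) on every line whose direction $(u,v)$ satisfies $\langle u,v\rangle\ge0$.*

**Proof.** Every line in the graph of a monotone affine mapping has such a direction. Conversely, let $\langle u,v\rangle>0$. The matrix $M=vv^T/\langle u,v\rangle$ is positive semidefinite and satisfies $Mu=v$. Hence any line with direction $(u,v)$ lies in the graph of $x\mapsto Mx+q$ for some $q$. A nonzero direction with $\langle u,v\rangle=0$ is the limit, as $\varepsilon\downarrow0$, of the directions $(u+\varepsilon v,v+\varepsilon u)$, whose inner products are positive. This case follows by continuity. □

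In particular, both properties pass from $\Theta$ to $\Theta\circ E_\alpha$ and to $(a,b)\mapsto\Theta(Ta,b)$ for $T>0$. The proof also shows that nothing changes if only symmetric matrices are admitted in Definition 1.1.

**Lemma 2.2** *Let $\Theta$ have property* (QC)*. Suppose that*

$$T_k\to\infty,\qquad (y^k,b^k)\to(y,b),\qquad \Theta(T_ky^k,b^k)\le c\ \text{ for all }k. \tag{2}$$

*Then, for all $t\ge0$ and all $b'$ with $\langle y,b'\rangle<\langle y,b\rangle$,*

$$\Theta(ty,b')\le\max\{c,\Theta(0,b')\}.$$

*If $\Theta$ has property* (C)*, the right-hand side can be replaced by $\Theta(0,b')$.*

**Proof.** For large $k$ we have $\langle T_ky^k,b^k-b'\rangle>0$, so Lemma 2.1 applies to the segment from $(0,b')$ to $(T_ky^k,b^k)$. Consider the point of this segment that gives weight $t/T_k$ to the second endpoint. The value of $\Theta$ there is at most $\max\{c,\Theta(0,b')\}$. Under (C), it is at most $(1-t/T_k)\Theta(0,b')+ct/T_k$. These points converge to $(ty,b')$. □

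**Lemma 2.3** *Let $\Theta$ be a complementarity measure.*

**(i)** *Under* (QC)*, we have $\Theta(y,b)\le\Theta(0,b)$ whenever $y\ge0$ and $\langle y,b\rangle<0$.*

**(ii)** *Under* (C)*, condition* (2) *implies $\langle y,b\rangle\le0$.*

**Proof.** For (i), apply Lemma 2.2 to the zeros $(ky,0)$ of $\Theta$, with $c=0$. For (ii), suppose that $\langle y,b\rangle>0$. Then Lemma 2.2 applies with $b'=\varepsilon e$ for small $\varepsilon>0$, and gives $\Theta(y,\varepsilon e)\le\Theta(0,\varepsilon e)=0$. This forces $y=0$, a contradiction. □

Part (i) already shows that no choice of component functions can restore convexity to the construction of [3].

**Corollary 2.1** *Let $n\ge2$. No complementarity measure of the form $\Theta(a,b)=\sum_i\phi_i(a_i,b_i)$, with all $\phi_i\ge0$, has property* (QC)*.*

**Proof.** Take $y=(2/\varepsilon,1,0,\dots,0)$ and $b=(-\varepsilon,1,0,\dots,0)$. Lemma 2.3 (i) would give $0<\phi_2(1,1)\le\Theta(y,b)\le\Theta(0,b)$. The last term tends to zero as $\varepsilon\downarrow0$. □

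For a concrete instance, let $F_1(x)=F_2(x)=x_1+x_2-1$. At feasible points, the merit function of $\Theta_{KYF}$ equals $(x_1+x_2-1)^2(x_1^2+x_2^2)$. Its Hessian is indefinite at strictly feasible points near $(1,0)$.

# 3. Level sets

We now turn to measures that need not be decomposable or differentiable.

**Theorem 3.1** *Let $\Theta$ have property* (QC)*, and suppose that $M$ is not copositive. Then there are $c>0$ and $q\ge0$ such that, for all sufficiently large $T$, the level set*

$$\mathcal L_T=\{x\mid\Theta(x,T^{-1}Mx+q)\le c\}$$

*is disconnected.*

**Proof.** Choose $\bar y>0$ with $\langle\bar y,M\bar y\rangle<0$, and choose $c$ with $0<c<\min_{\|a\|=1}\Theta(a,e)$. The set $U=\{b\mid\Theta(0,b)<c\}$ is open and contains $\mathbb R^n_+$. For $b\in U$, put

$$S(b)=\{a\mid\Theta(a,b)\le c\},\qquad K(b)=\{y\mid ty\in S(b)\text{ for all }t\ge0\}.$$

By Lemma 2.1, $S(b)$ is a closed convex set containing $0$, and $K(b)$ is its recession cone. By continuity of $\Theta$, the relation $y\in K(b)$ is preserved under limits of $(y,b)$ in $\mathbb R^n\times U$. Lemma 2.2 gives

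$$b,b'\in U,\quad y\in K(b),\quad\langle y,b'\rangle<\langle y,b\rangle\quad\Longrightarrow\quad y\in K(b'). \tag{3}$$

Let $\Omega=\{b\in U\mid K(b)=\{0\}\}$. This set is open by the preceding limit property and compactness of the unit sphere. It contains $e$ by the choice of $c$. From (3) we obtain

$$\langle y,b'-b\rangle\ge0\quad\text{for all }b'\in\overline\Omega,\ b\in U,\ y\in K(b). \tag{4}$$

Since $\mathbb R^n_+\subseteq K(0)$, it follows that $\overline\Omega\subseteq\mathbb R^n_+\subseteq U$. Hence $\langle\bar y,\cdot\rangle$ attains its minimum over $\overline\Omega$ at some point $p$.

We claim that $\bar y\in K(p)$. Otherwise there is a vector $d$ with $\langle\bar y,d\rangle>0$ and $\langle y,d\rangle\le0$ for all $y\in K(p)$. Since $e$ is an interior point of $\Omega$, (4) shows that $\langle y,e-p\rangle>0$ for all nonzero $y\in K(p)$. Subtracting a small positive multiple of $e-p$ from $d$, we may therefore assume that

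$$\langle\bar y,d\rangle>0,\qquad\langle y,d\rangle<0\quad\text{for all }y\in K(p)\setminus\{0\}. \tag{5}$$

For small $\varepsilon>0$, the point $p-\varepsilon d$ lies in $U$. It is not in $\Omega$, by the minimality of $p$. Thus $K(p-\varepsilon d)$ contains a unit vector $y^\varepsilon$, and (4) with $b'=p$ gives $\langle y^\varepsilon,d\rangle\ge0$. Any accumulation point of $y^\varepsilon$ as $\varepsilon\downarrow0$ lies in $K(p)$ and contradicts (5). This proves the claim.

Now fix $s>0$ with $p+sM\bar y\in U$. Choose $q\in\Omega$ so close to $p$ that $b'=q+sM\bar y$ lies in $U$ and satisfies $\langle\bar y,b'\rangle<\langle\bar y,p\rangle$. By (3), $\bar y\in K(b')$. This gives $Ts\bar y\in\mathcal L_T$ for every $T>0$. Also $0\in\mathcal L_T$, because $q\ge0$.

Since $S(q)$ is bounded, there is an $R>0$ such that $\Theta(x,q)>c$ whenever $\|x\|=R$. By compactness, this sphere does not meet $\mathcal L_T$ for large $T$. It then separates $0$ from $Ts\bar y$. □

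Suppose that $M$ is also a $P$-matrix. Then $0$ is the only solution, and no continuous descent path leads to it from $Ts\bar y$. If $\mathcal L_T$ is bounded, its part outside the sphere contains a local minimizer that is not a solution.

**Example 3.1** For $\varepsilon>0$, the matrix

$$M_\varepsilon=\begin{pmatrix}\varepsilon&1\\-1-3\varepsilon&\varepsilon\end{pmatrix}$$

is a $P$-matrix with $\langle e,M_\varepsilon e\rangle=-\varepsilon$. Multiplying its first row by $1+3\varepsilon$ makes it positive definite. So Theorem 3.1 applies to problems obtained from strongly monotone ones by rescaling one component of $F$ by a factor arbitrarily close to one.

# 4. Stationary points

A disconnected level set need not yield a stationary point, since the merit function may lack coercivity. In this section, we construct stationary points directly. We use the Poincaré–Miranda theorem [17]: a continuous map from a box in $\mathbb R^n$ to $\mathbb R^n$ has a zero if, for each $i$, its $i$th component is negative on the lower $i$th face and positive on the upper one.

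**Theorem 4.1** *Let $\Theta$ be continuously differentiable and have property* (C)*. Suppose that $\langle y,My\rangle$ takes both positive and negative values on $\mathbb R^n_+$. Then, for every sufficiently large $T$, there is a $q$ such that $x\mapsto\Theta(x,T^{-1}Mx+q)$ has a stationary point that is not a solution.*

**Proof.** The assumption implies $n\ge2$. Put $\Theta_T(y,b)=\Theta(Ty,b)$. We show that part of a level surface of $\Theta_T$ converges, together with its normals, to part of the cone $\langle y,b\rangle=0$.

*Step 1: the level surface.* Choose $y^0,y^1>0$ with $\langle y^0,My^0\rangle<0<\langle y^1,My^1\rangle$. For $\xi=(\eta,s)$ in the box $B=[-\delta,\delta]^{n-1}\times[0,1]$ and for $\tau\in\mathbb R$, define

$$y(\xi)=(1-s)y^0+sy^1,\qquad b(\xi,\tau)=-M^Ty(\xi)+(\eta,\tau).$$

Writing $y=y(\xi)$, we have

$$\langle y,b(\xi,\tau)\rangle=y_n\big(\tau-\tau_\infty(\xi)\big),\qquad\text{where }\ \tau_\infty(\xi)=\frac{\langle y,My\rangle-\sum_{i<n}y_i\eta_i}{y_n}.$$

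Fix $\delta>0$ so small that $\tau_\infty<0$ on the face $s=0$ and $\tau_\infty>0$ on the face $s=1$. Fix $c$ larger than all values $\Theta(0,b(\xi,\tau))$ with $\xi\in B$ and $|\tau-\tau_\infty(\xi)|\le1$.

Let $0<\varepsilon\le1$. By Lemma 2.3 and compactness of $B$, for all large $T$ and all $\xi\in B$,

$$\Theta_T\big(y(\xi),b(\xi,\tau_\infty(\xi)-\varepsilon)\big)<c<\Theta_T\big(y(\xi),b(\xi,\tau_\infty(\xi)+\varepsilon)\big). \tag{6}$$

The function $\tau\mapsto\Theta_T(y(\xi),b(\xi,\tau))$ is convex by Lemma 2.1. For large $T$, it therefore equals $c$ at exactly one point $\tau_T(\xi)$ within distance $1$ of $\tau_\infty(\xi)$, and its derivative there is positive. Uniqueness implies that $\tau_T$ is continuous. By (6), $\tau_T\to\tau_\infty$ uniformly on $B$. For large finite $T$ and for $T=\infty$, put

$$X_T(\xi)=\big(y(\xi),b(\xi,\tau_T(\xi))\big).$$

*Step 2: the normals.* For large finite $T$, let $\nu_T(\xi)$ be the gradient of $\Theta_T$ at $X_T(\xi)$ divided by its norm. We claim that, uniformly on $B$,

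$$\nu_T(\xi)\to\frac{(b,y)}{\|(b,y)\|},\qquad\text{where }(y,b)=X_\infty(\xi). \tag{7}$$

By compactness, it suffices to identify $\nu$ when $T_k\to\infty$, $\xi^k\to\xi$ and $\nu_{T_k}(\xi^k)\to\nu$.

Put $\ell(u,v)=\langle b,u\rangle+\langle y,v\rangle$, and consider $(u,v)$ with $\langle u,v\rangle>0$ and $\ell(u,v)<0$. Since $\langle y,b\rangle=0$, there is a $t>0$ with

$$y+tu>0,\qquad\langle y+tu,b+tv\rangle<0,\qquad\Theta(0,b+tv)<c.$$

For large $k$, these inequalities remain true with $X_{T_k}(\xi^k)$ in place of $(y,b)$. Lemma 2.3 (i) then gives

$$\Theta_{T_k}\big(X_{T_k}(\xi^k)+t(u,v)\big)<c=\Theta_{T_k}\big(X_{T_k}(\xi^k)\big).$$

Convexity in the direction $(u,v)$ yields $\langle\nu_{T_k}(\xi^k),(u,v)\rangle<0$, and hence $\langle\nu,(u,v)\rangle\le0$.

By continuity, the last inequality also holds when $\langle u,v\rangle>0$ and $\ell(u,v)=0$. Replacing $(u,v)$ by its negative shows that it is then an equality. Such pairs form a relatively open subset of $\ker\ell$. This subset is nonempty, since we may take $u=v\ne0$ orthogonal to $b+y$. Thus $\nu$ is orthogonal to $\ker\ell$, so it is a multiple of $(b,y)$. The multiple is positive, because $\nu$ is a unit vector whose last component is nonnegative and $y_n>0$. This proves (7).

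*Step 3: a zero of the gradient.* Write $\nu_T=(w_T,z_T)$ and $H_T=w_T+M^Tz_T$. By (7), the continuous maps $H_T$ converge uniformly on $B$ to

$$\frac{b+M^Ty}{\|(b,y)\|}=\frac{(\eta,\tau_\infty(\xi))}{\|(b,y)\|}.$$

This limit satisfies the strict sign conditions of the Poincaré–Miranda theorem. Hence, for every large $T$, there is a $\xi$ with $H_T(\xi)=0$.

Let $(\hat y,\hat b)=X_T(\xi)$ and $q=\hat b-M\hat y$. Then $\hat y$ is a stationary point of $y\mapsto\Theta(Ty,My+q)$, with value $c>0$. The substitution $x=Ty$ completes the proof. □

Since a $P$-matrix has a positive diagonal, Theorem 4.1 applies to every $P$-matrix that is not copositive, including those of Example 3.1.

# 5. Fully copositive matrices

Full copositivity is a sign condition on certain cones. In this section, we turn it into inequalities that hold on the whole space.

Call an index $i$ *doubly negative* for a pair $(u,v)$ if $u_i<0$ and $v_i<0$. We consider the following condition on $M$:

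**(F)** $\langle u,Mu\rangle\ge0$ whenever $(u,Mu)$ has no doubly negative index.

The next result of Murthy and Parthasarathy lets us include general $Q_0$-matrices. It is not needed for $P$-matrices, and hence not for Theorem 6.3.

**Proposition 5.1** [10] *Let $A$ be a principal pivot transform of a fully copositive $Q_0$-matrix. If $A_{jj}=0$, then $A_{ij}+A_{ji}=0$ for all $i$.*

**Lemma 5.1** *Every fully copositive $Q_0$-matrix satisfies* (F)*. Every matrix satisfying* (F) *is fully copositive.*

**Proof.** The maps $E_\alpha$ preserve the inner product of a pair and its doubly negative indices. This gives the second assertion.

For the first, suppose that $(u,Mu)$ has no doubly negative index. Each principal pivot transform $A$ gives a pair $(y,Ay)=E_\alpha(u,Mu)$. Choose one for which $J=\{j\mid y_j<0\}$ has the fewest elements. For $j\in J$ we have $(Ay)_j\ge0$. Hence $A_{jj}=0$, since otherwise a pivot on $A_{jj}$ would reduce $J$. If $M$ is a $P$-matrix, this means that $J$ is empty. In general, Proposition 5.1 shows that the rows and columns of $A+A^T$ indexed by $J$ vanish. Therefore

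$$\langle u,Mu\rangle=\langle y,Ay\rangle=\langle y^+,Ay^+\rangle\ge0.\qquad\square$$

To state the first inequality, define

$$\chi(s,t)=st-[-s]_+[-t]_+.$$

Thus $\chi(s,t)=st$ if at least one argument is nonnegative, and $\chi(s,t)=0$ if both are nonpositive. Moreover,

$$\chi(s,t)\ge\min\{st,0\},\quad\text{with equality unless }s>0\text{ and }t>0. \tag{8}$$

We also note that, for a $P$-matrix $A$, a system

$$\beta_iz_i+\gamma_i(Az)_i=c_i,\qquad i=1,\dots,n, \tag{9}$$

has a unique solution whenever $\beta_i\gamma_i\ge0$ and $(\beta_i,\gamma_i)\ne(0,0)$ for all $i$. Indeed, the homogeneous system implies $z_i(Az)_i\le0$ for all $i$, and so $z=0$.

**Lemma 5.2** *Let $M$ be a $P$-matrix satisfying* (F)*. Then*

$$\sum_{i=1}^n\chi(z_i,w_i)\le0\qquad\text{whenever }w=-M^Tz. \tag{10}$$

**Proof.** Let $J$ be the set of doubly negative indices of $(z,w)$. We use induction on $|J|$.

Suppose that $J$ is empty. By (9), there is a pair $(u,v)$ with $v=Mu$ such that $u_i=z_i$ when $z_i\ge0$, and $v_i=w_i$ when $z_i<0$. In the latter case $w_i\ge0$, so $(u,v)$ has no doubly negative index. By construction $\langle u-z,v-w\rangle=0$, and $w=-M^Tz$ gives $\langle u,w\rangle+\langle v,z\rangle=0$. Hence

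$$\sum_i\chi(z_i,w_i)=\langle z,w\rangle=-\langle u,v\rangle\le0.$$

Now let $j\in J$. For each $i\notin J$, select one of $z_i,w_i$ that is nonnegative. For $i\in J\setminus\{j\}$, select $z_i$. By (9), there is a pair $(z',w')$ with $w'=-M^Tz'$ and $z'_j=1$ that vanishes in all selected positions. Since $z'_iw'_i=0$ for $i\ne j$, the $P$-property of $M^T$ gives $w'_j<0$.

Consequently, the set of $t$ for which

$$z_i+tz'_i\le0\quad\text{and}\quad w_i+tw'_i\le0\qquad\text{for all }i\in J$$

is a compact interval with $0$ in its interior. On this interval,

$$\sum_i\chi(z_i+tz'_i,w_i+tw'_i)=\sum_{i\notin J}(z_i+tz'_i)(w_i+tw'_i),$$

which is affine in $t$. At each endpoint, the doubly negative indices form a proper subset of $J$. By induction, the sum is nonpositive at both endpoints, and therefore at $t=0$. □

The second inequality is dual to the first.

**Lemma 5.3** *Let $M$ be a $P$-matrix satisfying* (10)*. Then*

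$$\langle u,v\rangle\ge-2\sqrt{\langle u^+,v^+\rangle\,\langle u^-,v^-\rangle}\qquad\text{whenever }v=Mu. \tag{11}$$

**Proof.** Let $I_+$ and $I_-$ consist of the indices at which $u_i$ and $v_i$ are both positive and both negative, respectively. Let $J=\{i\mid u_iv_i<0\}$, and put

$$P_\pm=\sum_{i\in I_\pm}u_iv_i,\qquad N=-\sum_{i\in J}u_iv_i.$$

Determine $z$ and $w=-M^Tz$ from the equations

$$\begin{aligned}
v_iz_i-u_iw_i&=0&&\text{if }i\in I_+\cup I_-,\\
v_iz_i+u_iw_i&=2u_iv_i&&\text{if }i\in J,\\
z_i&=0&&\text{if }u_i=0,\\
w_i&=0&&\text{if }u_i\ne0,\ v_i=0.
\end{aligned}$$

This is a system of the form (9) with $A=M^T$. For $i\in I_+\cup I_-$, we can write $(z_i,w_i)=t_i(u_i,v_i)$. The identity $\langle v,z\rangle+\langle u,w\rangle=0$ then becomes

$$N=\sum_{i\in I_+\cup I_-}t_iu_iv_i. \tag{12}$$

For $i\in J$, the numbers $z_i/u_i$ and $w_i/v_i$ have sum $2$, so their product is at most $1$. Hence $z_iw_i\ge u_iv_i$. For $i\notin J$, we have $z_iw_i\ge0$. Applying (10) to $(z,w)$ and to $(-z,-w)$, and using (8), we obtain

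$$\sum_{i\in I_+}[t_i]_+^2u_iv_i\le N,\qquad\sum_{i\in I_-}[t_i]_+^2u_iv_i\le N.$$

The Cauchy–Schwarz inequality in (12) now gives $N\le\sqrt N\,(\sqrt{P_+}+\sqrt{P_-})$. Thus $N\le P_++P_-+2\sqrt{P_+P_-}$. Since $\langle u,v\rangle=P_++P_--N$, this is (11). □

We can now remove the assumption that $M$ is a $P$-matrix.

**Theorem 5.1** *For any square matrix $M$, the following statements are equivalent.*

**(i)** *$M$ is a fully copositive $Q_0$-matrix.*

**(ii)** *$M$ satisfies* (F)*.*

**(iii)** *$M$ satisfies* (11)*.*

*Every such matrix is a $P_0$-matrix and a $P_*(1/4)$-matrix, and it satisfies* (10)*.*

**Proof.** Lemma 5.1 shows that (i) implies (ii).

Assume (ii), and let $A=M+\varepsilon I$ with $\varepsilon>0$. If $(u,Au)$ has no doubly negative index, then neither has $(u,Mu)$, and so $\langle u,Au\rangle\ge\varepsilon\|u\|^2$. Hence $A$ satisfies (F). The same estimate shows that no $u\ne0$ has $u_i(Au)_i\le0$ for all $i$, so $A$ is a $P$-matrix. Lemmas 5.2 and 5.3 apply to $A$. Letting $\varepsilon\downarrow0$, we find that $M$ is a $P_0$-matrix satisfying (10) and (11).

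Finally, assume (iii). Then (F) holds, so $M$ is fully copositive. Moreover,

$$2\sqrt{\langle u^+,v^+\rangle\langle u^-,v^-\rangle}\le\langle u^+,v^+\rangle+\langle u^-,v^-\rangle=\sum_i[u_iv_i]_+.$$

Thus $M$ is a $P_*(1/4)$-matrix, and hence a $Q_0$-matrix. □

**Example 5.1** Consider the $P$-matrix

$$M=\begin{pmatrix}1&2&-2\\0&1&0\\0&0&1\end{pmatrix},\qquad\langle u,Mu\rangle=(u_1+u_2-u_3)^2+2u_2u_3.$$

If $(u,Mu)$ has no doubly negative index, then $u_2,u_3\ge0$. Hence (F) holds. For $u=(2,-1,1)$, the products $u_i(Mu)_i$ are $-4,1,1$. So $M$ is not positive semidefinite, and its handicap is exactly $1/4$.

Kojima, Megiddo, Noma and Yoshise [14] showed that a linear complementarity problem with rational data and a $P_*(\kappa)$-matrix can be solved in time polynomial in $\kappa$ and the input size. We therefore obtain the following consequence.

**Corollary 5.1** *The largest handicap of a fully copositive $Q_0$-matrix is $1/4$. Linear complementarity problems with such matrices and rational data are solvable in polynomial time.* □

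# 6. A new merit function

In this section, we construct a measure with property (C) that exploits (10). The function $\chi$ ignores the positive products contributed by doubly negative indices. We therefore let the inner product enter the measure only after it exceeds a bound on these products.

**Definition 6.1** *Let $\psi$ be given by* (1)*, let $\rho\ge1$, and put*

$$\psi_0(t)=\sqrt{1+[t]_+^2}-1,\qquad\Pi(a,b)=\rho\sum_{i=1}^n\psi(-a_i,-b_i).$$

*We define*

$$\Theta^*(a,b)=\Pi(a,b)+\psi_0\big(\langle a,b\rangle-\Pi(a,b)\big),\qquad h(x)=\Theta^*(x,F(x)).$$

The choice $\rho=1$ suffices everywhere except in Proposition 6.2. The function $\psi_0$ is convex and continuously differentiable, with $0\le\psi_0'<1$, and $\psi_0'(t)>0$ exactly when $t>0$.

The function $\psi$ is convex, componentwise nondecreasing and continuously differentiable. As observed in [3, Sections 3 and 5],

$$\psi(t)\ge\|[t]_+\|^2,\qquad\langle t,\nabla\psi(t)\rangle\ge0. \tag{13}$$

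Both $\psi$ and $\nabla\psi$ vanish for $t\le0$, and $\nabla\psi(t)>0$ otherwise.

We first check that $h$ is convex under the hypotheses used by Luo and Tseng.

**Theorem 6.1** *The function $\Theta^*$ is a continuously differentiable complementarity measure with property* (C)*. More generally, $h$ is convex whenever $\langle x,F(x)\rangle$ and all $-F_i(x)$ are convex. The level sets of $h$ are bounded in each of the following cases.*

**(i)** *$F$ is monotone, and $F(\hat x)>0$ for some $\hat x>0$.*

**(ii)** *$F(x)=Mx+q$ with a $P$-matrix $M$.*

**Proof.** We have $\Theta^*(a,b)=0$ exactly when $a,b\ge0$ and $\langle a,b\rangle\le0$. The function $(s,t)\mapsto t+\psi_0(s-t)$ is convex and nondecreasing in both arguments. Under the stated hypotheses, both $\langle x,F(x)\rangle$ and $\Pi(x,F(x))$ are convex. This proves the convexity assertions.

Since $\Theta^*(a,b)\ge\max\{\Pi(a,b),\langle a,b\rangle-1\}$, the quantities $\|x^-\|$, $\|F(x)^-\|$ and $\langle x,F(x)\rangle$ are bounded above on each level set. In case (i), as in [3, Theorem 4.1], the inequality

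$$\langle x,F(\hat x)\rangle+\langle\hat x,F(x)\rangle\le\langle x,F(x)\rangle+\langle\hat x,F(\hat x)\rangle$$

then bounds $x$. In case (ii), normalizing an unbounded sequence in a level set gives a unit vector $u\ge0$ with $Mu\ge0$ and $\langle u,Mu\rangle\le0$. This contradicts the $P$-property. □

**Theorem 6.2** *Let $F$ be differentiable, and let $x$ be a stationary point of $h$. If $F'(x)$ is a fully copositive $Q_0$-matrix, then $x$ solves the NCP.*

**Proof.** Put $(a,b)=(x,F(x))$, $M=F'(x)$, and

$$\lambda=\psi_0'\big(\langle a,b\rangle-\Pi(a,b)\big),\qquad(r_i,s_i)=(1-\lambda)\rho\,\nabla\psi(-a_i,-b_i).$$

The partial gradients of $\Theta^*$ are

$$z:=\nabla_b\Theta^*=\lambda a-s,\qquad w:=\nabla_a\Theta^*=\lambda b-r, \tag{14}$$

and stationarity means that $w=-M^Tz$.

Suppose that $\lambda>0$. By (13),

$$z_iw_i=\lambda^2a_ib_i-\lambda(a_ir_i+b_is_i)+r_is_i\ge\lambda^2a_ib_i. \tag{15}$$

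It follows that $\chi(z_i,w_i)\ge\lambda^2\chi(a_i,b_i)$ for every $i$. Indeed, if $a_i,b_i>0$, then $(z_i,w_i)=\lambda(a_i,b_i)$, and otherwise we use (8) and (15). Since $\langle a^-,b^-\rangle\le\Pi(a,b)<\langle a,b\rangle$, summation gives

$$\sum_i\chi(z_i,w_i)\ge\lambda^2\big(\langle a,b\rangle-\langle a^-,b^-\rangle\big)>0.$$

This contradicts (10), which holds by Theorem 5.1.

Thus $\lambda=0$. If $a_i,b_i\ge0$, then $z_i=w_i=0$. Otherwise $z_i$ and $w_i$ are both negative, so $z_i(M^Tz)_i<0$. Since $M^T$ is a $P_0$-matrix, we must have $z=0$. Hence $a,b\ge0$ and $\Pi(a,b)=0$. Now $\lambda=0$ gives $\langle a,b\rangle\le0$, so $x$ is a solution. □

Positive semidefinite matrices satisfy (F), so Theorem 6.2 includes all differentiable monotone mappings. We now combine it with the results of Sections 3 and 4.

**Theorem 6.3** *Let $M$ be a $P$-matrix. Let $\mathcal F_M$ consist of all mappings $x\mapsto DMDx+q$, where $D$ is positive diagonal and $q\in\mathbb R^n$. The following statements are equivalent.*

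**(i)** *$M$ is fully copositive.*

**(ii)** *There is a continuously differentiable complementarity measure with property* (C) *such that, for every $F\in\mathcal F_M$, all stationary points of its merit function solve the NCP.*

**(iii)** *There is a complementarity measure with property* (QC) *such that, for every $F\in\mathcal F_M$, all level sets of its merit function are connected.*

*Whenever these statements hold, $\Theta^*$ with $\rho=1$ satisfies both* (ii) *and* (iii)*.*

**Proof.** Assume (i). Then $M$ satisfies (F). So does every $DMD$, which is again a $P$-matrix. By Theorems 5.1 and 6.2, $\Theta^*$ satisfies (ii).

By Theorem 6.1, the level sets of $h$ are compact. If one were disconnected, it would be the union of two disjoint nonempty compact sets. A minimizer of $h$ on either set would be a local minimizer on $\mathbb R^n$, and hence a solution. The solution is unique, so this is impossible. Thus $\Theta^*$ satisfies (iii).

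Conversely, suppose that (i) fails. Let $A$ be a principal pivot transform that is not copositive, with index set $\alpha$. Since $A$ is a $P$-matrix, its quadratic form takes both signs on $\mathbb R^n_+$. Given a measure $\Theta$ as in (ii) or (iii), apply Theorem 4.1 or Theorem 3.1, respectively, to $\Theta\circ E_\alpha$ and $A$. For some $T$ and $q$, the function

$$y\mapsto\Theta\big(E_\alpha(y,T^{-1}Ay+q)\big) \tag{16}$$

has a stationary point with positive value or a disconnected level set, respectively.

Let $D_{ii}=T^{1/2}$ for $i\in\alpha$, and $D_{ii}=T^{-1/2}$ otherwise. The graph of $T^{-1}A$ consists of the pairs $(T^{1/2}y,T^{-1/2}Ay)$. Its image under $E_\alpha$ consists of the pairs $(D^{-1}u,DMu)$, and is therefore the graph of $DMD$. After an invertible affine change of variables, (16) is thus the merit function of $\Theta$ for a member of $\mathcal F_M$. This is a contradiction. □

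We close the section with two complements. The first, together with Example 5.1, shows that $\Theta^*$ covers strictly more matrices than $\Theta_{LT}$.

**Proposition 6.1** *If $M$ is not positive semidefinite, then there is a $q$ for which $\Theta_{LT}(x,Mx+q)$ has a stationary point that is not a solution.*

**Proof.** Choose $z$ such that $w=-M^Tz$ satisfies $\langle z,w\rangle>0$, and take $\rho=1$. Where $\langle a,b\rangle>0$, we have

$$(\nabla_b\Theta_{LT},\nabla_a\Theta_{LT})=2\langle a,b\rangle\big((a,b)+G(a,b)\big),\qquad G=\frac{(\nabla_b\Pi,\nabla_a\Pi)}{2\langle a,b\rangle}.$$

On the closed unit ball centered at $R(z,w)$, we have $\langle a,b\rangle>0$ and $\|G\|=O(1/R)$ as $R\to\infty$. For large $R$, Brouwer's theorem gives a point of this ball with $(a,b)=R(z,w)-G(a,b)$. Then $x=a$ is stationary for $q=b-Ma$, and it is not a solution. □

The second shows that the scalings cannot be omitted from Theorem 6.3.

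**Proposition 6.2** *For each fixed $P$-matrix $M$, there is a $\rho$ such that, for all $F(x)=Mx+q$, every stationary point of $h$ is a solution.*

**Proof.** We use the notation of (14). It suffices to exclude $\lambda>0$. In that case,

$$\rho\,(\|a^-\|^2+\|b^-\|^2)<\langle a,b\rangle,$$

and so $\langle a^+,b^+\rangle\ge\langle a,b\rangle-\langle a^-,b^-\rangle\ge\langle a,b\rangle/2$. Consequently,

$$m^2:=\|z\|^2+\|w\|^2\ge2\lambda^2\langle a^+,b^+\rangle\ge\lambda^2\langle a,b\rangle>0.$$

Suppose that $z_i>0>w_i$. Then $a_i>0>b_i$ by (14) and (15), and $s_i<\lambda a_i$. By (13), $a_ir_i\le|b_i|s_i$, so $r_i\le\lambda|b_i|$. Hence $|w_i|\le2\lambda|b_i|\le2m/\sqrt\rho$. The case $w_i>0>z_i$ is symmetric. Thus

$$\max_i z_i(M^Tz)_i\le2m^2/\sqrt\rho.$$

By the $P$-property and compactness, the left-hand side is at least $\mu m^2$ for some $\mu>0$ depending only on $M$. Any $\rho>\max\{1,4/\mu^2\}$ gives a contradiction. □

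# 7. Final remarks

The nonconvexity of the merit functions in [3] cannot be removed, even by giving up decomposability. For $n\ge2$, any continuously differentiable complementarity measure whose stationary points are solutions for all $P$-matrices is nonconvex for some monotone affine problem. If convexity is retained, the $P$-matrices that can be covered together with all their scalings are exactly the fully copositive ones, and $\Theta^*$ covers them all.

These limitations concern unconstrained minimization with a measure that is fixed in advance. They do not apply if the measure is tuned to the matrix, as in Proposition 6.2. Nor do they apply to minimizing $\langle x,Mx+q\rangle$ over the feasible polyhedron, whose Karush–Kuhn–Tucker points are solutions for all row sufficient matrices [1].

The equivalence in Theorem 6.3 has been proved for $P$-matrices, although Theorems 3.1 and 6.2 hold more generally. We do not know whether statement (ii) of Theorem 6.3 characterizes the fully copositive $Q_0$-matrices among all square matrices.
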